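\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{\uppercase{The Regret Rate of Sample Average Approximation: A Correction and an Elementary Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study sample average approximation ({\sc SAA}) on a finite grid whose points are sampled independently, each with a fixed share of the budget. The main theorem of Jaiswal, Honnappa and Pasupathy (2018) expresses the decay rate of the probability of a large regret through sums of pairwise rates. That formula is false, already for three grid points with normal noise. We prove the corrected theorem, with no additional hypothesis, from Markov's inequality, the weak law of large numbers and one elementary integral. The proof also gives a bound at every finite budget. Finally, we determine exactly when the original formula holds.

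\section{Introduction}
Let $\xi$ be a random variable, $\mathcal X\subset\R$ a decision space and $L$ a loss function, and suppose that $x^*$ solves
\[
\min_{x\in\mathcal X}\ f(x):=\E[L(x,\xi)].
\]
In the form of \textit{sample average approximation} ({\sc SAA}) studied by Jaiswal, Honnappa and Pasupathy~\cite{JHP}, one fixes a finite grid $D\subset\mathcal X$ and divides a budget of $n$ independent samples so that $x\in D$ receives $m_x\sim\alpha_xn$ of them. One then reports a minimizer $\hat x_n$ over $D$ of
\[
\hat f(x):=\frac1{m_x}\sum_{j=1}^{m_x}L(x,\xi^x_j).
\]
How fast does the probability that the regret $f(\hat x_n)-f(x^*)$ reaches a tolerance $\epsilon$ decay?

Let $Q$ be the set of `bad' grid points, whose regret reaches $\epsilon$, and let $G:=D\setminus Q$ be the set of `good' ones. Write $\Lambda(x,\theta):=\log\E[e^{\theta L(x,\xi)}]$. Theorem~1 of~\cite{JHP} asserts that the exponential decay rate is
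\begin{equation}\label{eq:J}
J:=\min_{x\in Q}\sum_{y\in D:\,f(y)<f(x)}I_{xy},\qquad
I_{xy}:=\sup_{t\in\R}\Big\{-\alpha_y\Lambda\Big(y,\frac t{\alpha_y}\Big)-\alpha_x\Lambda\Big(x,-\frac t{\alpha_x}\Big)\Big\}.
\end{equation}
\textbf{This assertion is false, so the theorem cannot be proved as printed.} Inequality~(6) of~\cite{JHP} treats the events $\{\hat f(x)\le\hat f(y)\}$, $y\in D$, as independent. They all involve $\hat f(x)$, and one low value of $\hat f(x)$ helps in every comparison at once. Example~1 below satisfies all the hypotheses of~\cite{JHP} and has $J=25/12$, while the true rate is $13/9$.

The closest earlier work is in ranking and selection. Glynn and Juneja~\cite{GJ} treat the case of one good point. They express the rate as an infimum over a level at which two sample means meet, under an overlap condition on the distributions. For normal samples, Kim, Kim and Song~\cite[Theorem~1(i)]{KKS} give the rate at which a given inferior system has the best sample mean, and Kim and Eckman~\cite{KE} study rate-optimal allocations for selecting a good system. The form of the corrected rate below is thus known, and we claim no priority for it.

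\subsection{Our Contributions}
Our main contribution is a short, self-contained proof of the corrected theorem (Theorem~\ref{thm:main}) for every loss distribution allowed in~\cite{JHP}.

The usual route to such a result starts from the G\"artner--Ellis theorem~\cite{DZ}. For a correct answer along that route, one takes a large deviations principle for the vector of sample means, minimizes its rate function over a cone, and checks that the interior and the closure of the cone give the same value. We need none of these steps. We compare a bad point with the single variable $V=\min_{y\in G}\hat f(y)$. For a fixed level $z$, the probability of $\{\hat f(x)\le z\le V\}$ is a product of one-dimensional tails, which gives the lower bound. One integral (Lemma~\ref{lem:level}) shows that allowing all levels at once costs only a factor linear in $n$, which gives the upper bound. No large deviations theorem is used without proof, and no continuity of rate functions or overlap of supports is required.

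We also recover the true part of the original statement (Theorem~\ref{thm:compare}). The rate is always at most $J$, and we characterize equality. When $J$ is finite, equality fails as soon as there are two good points.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:ld} contains the whole proof of the corrected theorem, and Section~\ref{sec:pair} compares it with~\eqref{eq:J} and gives examples.

\section{Notations and Preliminaries}\label{sec:prelim}
The $\xi^x_j$ are independent copies of $\xi$. The sample sizes $m_x\ge1$ are deterministic and $m_x/n\to\alpha_x$, where $\alpha_x>0$, as~\eqref{eq:J} also requires. Put $N:=\min_{x\in D}m_x/\alpha_x$. Then $N/n\to1$, and $N=n$ if $m_x=\alpha_xn$ for all $x$.

Let $\hat x$ minimize $f$ over $D$, fix $\epsilon>f(\hat x)-f(x^*)$, and set
\[
Q:=\{x\in D: f(x)-f(x^*)\ge\epsilon\},\qquad G:=D\setminus Q.
\]
Thus $\hat x\in G$. We take $Q$ to be nonempty, since otherwise the regret never reaches $\epsilon$. As in the proof in~\cite{JHP}, a tie for the minimum between a bad and a good point counts as a bad selection, so that
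\begin{equation}\label{eq:event}
E_n:=\{f(\hat x_n)-f(x^*)\ge\epsilon\}=\bigcup_{x\in Q}\{\hat f(x)\le V\},\qquad V:=\min_{y\in G}\hat f(y).
\end{equation}
Other tie rules are discussed after Theorem~\ref{thm:main}. Both $\ge\epsilon$ and $>\epsilon$ appear in~\cite{JHP}. Everything below holds for either, provided the same one is used in $Q$ and in $E_n$.

The distributional hypotheses of~\cite{JHP} are the following, and we need them only on the grid.

\begin{assumption}\label{a:nondeg}
For each $x\in D$, the variable $L(x,\xi)$ is not almost surely constant.
\end{assumption}

\begin{assumption}\label{a:cgf}
For each $x\in D$ and $\theta\in\R$, we have $\Lambda(x,\theta)<\infty$.
\end{assumption}

The steepness assumption of~\cite{JHP}, and the convexity and smoothness of the loss, will not be used. Define the one-sided rates, with values in $[0,\infty]$, by
\[
I_x^+(z):=\sup_{\theta\ge0}\{\theta z-\Lambda(x,\theta)\},\qquad
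I_x^-(z):=\sup_{\theta\ge0}\{-\theta z-\Lambda(x,-\theta)\}.
\]
We set $\log0=-\infty$, and read $e^{-r}$ and $(1+r)e^{-r}$ as $0$ when $r=\infty$.

\section{Large Deviations for SAA}\label{sec:ld}
The first lemma is the classical tail estimate of Cram\'er~\cite{Cr} and Chernoff~\cite{Ch}. For completeness we prove it, by the standard exponential change of measure.

\begin{lemma}\label{lem:tail}
Suppose that $\psi(\theta):=\log\E[e^{\theta W}]$ is finite on $\R$. Let $S_m$ be a sum of $m$ independent copies of $W$, and let $c:=-\inf_{\theta\ge0}\psi(\theta)$. Then
\[
\Prob(S_m\ge0)\le e^{-mc}\qquad\text{and}\qquad\lim_{m\to\infty}\frac1m\log\Prob(S_m\ge0)=-c.
\]
If $\Prob(W>0)>0$, the limit also holds for $\Prob(S_m>0)$.
\end{lemma}

\begin{proof}
The bound is Markov's inequality for $e^{\theta S_m}$. If $W\le0$ almost surely, it is an equality, because $\Prob(S_m\ge0)=\Prob(W=0)^m$ and $e^{\psi(\theta)}\downarrow\Prob(W=0)$ as $\theta\to\infty$.

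Otherwise $\psi(\theta)\to\infty$ as $\theta\to\infty$. Hence $c<\infty$ and, by convexity, $\theta\psi'(\theta)\ge\psi(\theta)\to\infty$. Given $\eta>0$, continuity provides $\theta>0$ with $\theta\psi'(\theta)=\eta$. Under $\Prob_\theta$, let the summands be independent with law $e^{\theta w-\psi(\theta)}\Prob(W\in dw)$, whose mean is $\psi'(\theta)$. By the weak law of large numbers, $B_m:=\{0<\theta S_m<2\eta m\}$ satisfies $\Prob_\theta(B_m)\to1$. Moreover,
\[
\Prob(S_m>0)\ge\E_\theta\big[e^{m\psi(\theta)-\theta S_m};B_m\big]\ge e^{-m(c+2\eta)}\,\Prob_\theta(B_m).
\]
Take logarithms, divide by $m$, and let $m\to\infty$ and then $\eta\downarrow0$.
\end{proof}

The second lemma passes from a fixed level to a random one. Its integral is the one behind Fisher's rule for combining two independent $p$-values~\cite{Fi}.

\begin{lemma}\label{lem:level}
Let $U$ and $V$ be independent real random variables and let $r\in[0,\infty]$. If $\Prob(U\le z)\,\Prob(V\ge z)\le e^{-r}$ for all $z\in\R$, then $\Prob(U\le V)\le(1+r)e^{-r}$.
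\end{lemma}

\begin{proof}
The quantile function $q(u):=\min\{z:\Prob(U\le z)\ge u\}$ carries the uniform law on $(0,1)$ to the law of $U$. The hypothesis at $z=q(u)$ gives $\Prob(V\ge q(u))\le e^{-r}/u$. By independence,
\[
\Prob(U\le V)=\int_0^1\Prob(V\ge q(u))\,du\le\int_0^1\min\{1,e^{-r}/u\}\,du=(1+r)e^{-r}.\qedhere
\]
\end{proof}

The corrected form of~\cite[Theorem~1]{JHP} now follows.

\begin{theorem}\label{thm:main}
Fix $\epsilon>f(\hat x)-f(x^*)$. Under Assumption~\ref{a:cgf},
\[
\lim_{n\to\infty}\frac1n\log\Prob\big(f(\hat x_n)-f(x^*)\ge\epsilon\big)=-R,
\]
where
\begin{equation}\label{eq:R}
R:=\min_{x\in Q}\,\inf_{z\in\R}C_x(z),\qquad C_x(z):=\alpha_xI_x^-(z)+\sum_{y\in G}\alpha_yI_y^+(z).
\end{equation}
Moreover, at every budget,
\begin{equation}\label{eq:finite}
\Prob\big(f(\hat x_n)-f(x^*)\ge\epsilon\big)\le|Q|\,(1+NR)\,e^{-NR}.
\end{equation}
\end{theorem}

\begin{proof}
For $x\in Q$ and $z\in\R$, independence of the samples gives
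\[
p_n(x,z):=\Prob(\hat f(x)\le z\le V)=\Prob(\hat f(x)\le z)\,\Prob(V\ge z)=\Prob(\hat f(x)\le z)\prod_{y\in G}\Prob(\hat f(y)\ge z).
\]
Apply Lemma~\ref{lem:tail} to $W=z-L(x,\xi)$, for which $c=I_x^-(z)$, and to each $W=L(y,\xi)-z$, for which $c=I_y^+(z)$. This yields
\[
\frac1n\log p_n(x,z)\to-C_x(z)\qquad\text{and}\qquad p_n(x,z)\le e^{-NC_x(z)}\le e^{-NR}.
\]
By~\eqref{eq:event}, $\Prob(E_n)\ge p_n(x,z)$ for all $x\in Q$ and $z\in\R$, so the first relation gives $\liminf_n\frac1n\log\Prob(E_n)\ge-R$.

The second relation and Lemma~\ref{lem:level} give $\Prob(\hat f(x)\le V)\le(1+NR)e^{-NR}$. Summing over $x\in Q$ proves~\eqref{eq:finite}. Since $N/n\to1$, it follows that $\limsup_n\frac1n\log\Prob(E_n)\le-R$.
\end{proof}

We add three comments. First, the proof works for any partition of $D$ into nonempty sets $Q$ and $G$. Taking $Q=\{x\}$ with normal losses gives the rate of~\cite[Theorem~1(i)]{KKS} for positive allocations.

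Second, $R$ is an infimum of linear functions of $(\alpha_x,\,x\in D)$, so it is concave in the allocation. We do not assert strict concavity.

Third, the tie rule can matter only in a boundary case. Put $a_x:=\essinf L(x,\xi)$ and $b:=\min_{y\in G}\esssup L(y,\xi)$. If $a_x\ne b$ for all $x\in Q$, then Theorem~\ref{thm:main} holds under every tie rule. Indeed, changing the rule can only shrink the event of a bad selection, so the upper bound persists. For the lower bound, $C_x(z)<\infty$ forces $a_x\le z\le b$, and hence $z>a_x$ or $z<b$. The last assertion of Lemma~\ref{lem:tail} then lets us use $\{\hat f(x)<z\le V\}$ or $\{\hat f(x)\le z<V\}$, respectively, in the definition of $p_n(x,z)$. On either event, every rule selects a bad point.

\section{Comparison with the Pairwise Formula}\label{sec:pair}
This section decides when $J$ equals the true rate $R$. It is not needed for Theorem~\ref{thm:main}. We first write $I_{xy}$ in the level form used in~\cite{GJ}. This is an instance of Fenchel duality, which we verify directly.

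\begin{lemma}\label{lem:dual}
Under Assumptions~\ref{a:nondeg} and~\ref{a:cgf}, if $f(y)<f(x)$, then
\[
I_{xy}=\min_{z\in\R}\{\alpha_xI_x^-(z)+\alpha_yI_y^+(z)\}.
\]
The minimum is attained at a point $z_{xy}$ with $I_x^-(z_{xy})>0$. In particular, $I_{xy}>0$.
\end{lemma}

\begin{proof}
For any $z$, the function maximized in~\eqref{eq:J} is the sum of the concave functions
\[
g(t):=-tz-\alpha_x\Lambda(x,-t/\alpha_x),\qquad h(t):=tz-\alpha_y\Lambda(y,t/\alpha_y).
\]
Since $(g+h)'(0)=f(x)-f(y)>0$,
\begin{equation}\label{eq:weak}
I_{xy}=\sup_{t\ge0}(g+h)\le\sup_{t\ge0}g+\sup_{t\ge0}h=\alpha_xI_x^-(z)+\alpha_yI_y^+(z).
\end{equation}
We have $g'=u-z$ and $h'=z-v$, where $u(t):=\partial_\theta\Lambda(x,-t/\alpha_x)$ and $v(t):=\partial_\theta\Lambda(y,t/\alpha_y)$. By Assumption~\ref{a:nondeg}, on $[0,\infty)$ the continuous function $u$ decreases strictly from $f(x)$, and $v$ increases strictly from $f(y)$.

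If $u(t_0)=v(t_0)$ for some $t_0>0$, let $z$ be this common value. Then $g$ and $h$ are both maximal at $t_0$. Otherwise choose $z$ with $\sup_{t\ge0}v\le z\le\inf_{t\ge0}u$. Then $g$ and $h$ are both nondecreasing on $[0,\infty)$. In each case~\eqref{eq:weak} is an equality and $z<f(x)$. Thus $g'(0)>0=g(0)$, and so $I_x^-(z)>0$.
\end{proof}

\begin{theorem}\label{thm:compare}
Under Assumptions~\ref{a:nondeg} and~\ref{a:cgf}, we have $R\le J$. Equality holds if and only if
\begin{itemize}
\item[(a)] $J=\infty$; or
\item[(b)] $G=\{\hat x\}$, and some point of $Q$ minimizes both $f(x)$ and $I_{x\hat x}$ over $x\in Q$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J_x$ denote the sum in~\eqref{eq:J}, and choose $x\in Q$ with $J_x=J$. Every $y\in G$ has $f(y)<f(x)$. Let $w\in G$ minimize $z_{xy}$ over $y\in G$. Each $I_y^+$ is nondecreasing, so Lemma~\ref{lem:dual} gives
\[
C_x(z_{xw})+\alpha_x\sum_{y\in G\setminus\{w\}}I_x^-(z_{xy})\le\sum_{y\in G}I_{xy}\le J.
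\]
Hence $R\le J$, and the inequality is strict if $J<\infty$ and $|G|\ge2$.

Suppose that $J<\infty$ and $G=\{\hat x\}$. Lemma~\ref{lem:dual} gives $R=\min_{x\in Q}I_{x\hat x}$, while for every $x\in Q$,
\[
J_x=I_{x\hat x}+\sum_{y\in Q:\,f(y)<f(x)}I_{xy}.
\]
Every term of the last sum is positive. Thus $J_x=R$ exactly when $I_{x\hat x}=R$ and the sum is empty. Such an $x$ exists exactly when (b) holds.

Finally, suppose that $J=\infty$. For each $x\in Q$ there is then a $y\in D$ with $f(y)<f(x)$ and $I_{xy}=\infty$. By Lemmas~\ref{lem:dual} and~\ref{lem:tail}, $\Prob(\hat f(x)\le z)\,\Prob(\hat f(y)\ge z)=0$ for all $z$. Lemma~\ref{lem:level} gives $\hat f(y)<\hat f(x)$ almost surely. So almost surely no point of $Q$ minimizes $\hat f$, and $R=\infty$ by Theorem~\ref{thm:main}.
\end{proof}

\subsection*{Example 1: Normal Distribution}
Let $\mathcal X=[-2,2]$ and $L(x,\xi)=x^2+\xi$ with $\xi$ standard normal. This loss is smooth and strictly convex in $x$, and it satisfies all three assumptions of~\cite{JHP}. Here $f(x)=x^2$ and $x^*=0$. With $s_+:=\max\{s,0\}$,
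\[
I_x^+(z)=\tfrac12(z-x^2)_+^2,\qquad I_x^-(z)=\tfrac12(x^2-z)_+^2,\qquad I_{xy}=\frac{(x^2-y^2)^2}{2(\alpha_x^{-1}+\alpha_y^{-1})}.
\]
Take $D=\{0,1,2\}$, $\alpha_x=1/3$ and $\epsilon=2$. Then $Q=\{2\}$ under either reading of the tolerance, and ties have probability zero. We obtain
\[
J=\frac{16+9}{12}=\frac{25}{12},\qquad
R=\min_{z\in\R}\frac{(4-z)_+^2+z_+^2+(z-1)_+^2}6=\frac{13}9,
\]
with the minimum at $z=5/3$. The failure of~\eqref{eq:J} can also be checked from normal tails alone:
\[
\Prob(E_n)\ge\Prob\big(\hat f(2)\le\tfrac53\big)\,\Prob\big(\hat f(0)\ge\tfrac53\big)\,\Prob\big(\hat f(1)\ge\tfrac53\big)=e^{-n(49+25+4)/54+o(n)}=e^{-13n/9+o(n)}.
\]

The ratio $J/R$ can be arbitrarily large. Let $D$ consist of the point $2$ and $k$ points of $[0,1]$, with equal allocations and $\epsilon=2$. Then $R\le C_2(0)=8/(k+1)$ and $J\ge9k/(4(k+1))$, so $J/R\ge9k/32$.

\subsection*{Example 2: Bernoulli Distribution}
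Keep $L(x,\xi)=x^2+\xi$, but let $\xi$ be uniform on $\{0,1\}$. Take $D=\{0,1\}$, $\epsilon=1/2$ and $m_0+m_1=n$. Then $\hat f(1)\le\hat f(0)$ exactly when every observed loss equals $1$, so $\Prob(E_n)=2^{-n}$ and $R=\log2$. Here $a_1=b=1$, and a rule that resolves ties in favor of $0$ never selects the bad point. Thus, under the hypotheses of~\cite{JHP}, any general formula for the rate needs a tie convention such as~\eqref{eq:event}.

\section{Conclusions and Future Directions}
The probability of a large {\sc SAA} regret on a finite grid decays at the rate~\eqref{eq:R}. This is the least cost of moving one bad estimate below a level while all good estimates stay above it. The pairwise formula~\eqref{eq:J} charges for the deviation of the bad estimate once per comparison, and it overstates the rate except in the cases of Theorem~\ref{thm:compare}.

Two questions remain. First, the allocation algorithms of~\cite{JHP} maximize estimates of $J$, so they should be re-examined with $R$ as the objective; see~\cite{KE} for the normal case. Second, the prefactor in~\eqref{eq:finite} is only linear in $|Q|$, so the bound may be useful for grids that grow with the budget, a problem raised in~\cite{JHP}. A matching lower bound in that regime is not proved here.

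\end{document}
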